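# ON THE CONVERGENCE OF ADAPTIVE DISCRETIZATION ALGORITHMS FOR THE OPTIMAL CONTROL OF EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof, in corrected form, of the convergence theorems of Baker and Polak for free- and fixed-time optimal control of semilinear evolution equations. We keep their assumptions on the dynamics and the discretization, except that the discrete gradients need not converge. We add one proviso: either the dynamics are affine in the control, or the discrete control sets are asymptotically closed under superposition, as piecewise constant controls are. Then *(i)* every relaxed accumulation point produced by their minimax algorithm is stationary, and *(ii)* under their constraint qualification, every relaxed accumulation point produced by their phase I - phase II algorithm is feasible and stationary. Finally, *(iii)* we show by example that both theorems are false as originally stated, without the proviso.

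## KEY WORDS

optimal control algorithms, adaptive discretization, relaxed controls, optimality functions, evolution equations.

## 1. INTRODUCTION

An algorithm for the optimal control of a partial differential equation must work with discretized dynamics, and it is economical to refine the discretization only when progress becomes slow. The controls computed in this way may oscillate more and more rapidly, so their limits must be sought among relaxed controls. The question is whether these limits are stationary for the continuous problem.

For ordinary differential equations, adaptive precision was studied in [Kle.1] and relaxed accumulation points in [Wil.1]. Baker and Polak [Bak.1] combined the two for constrained evolution equations. Their main results, Theorems 5.12 and 5.15, assert the stationarity of all relaxed accumulation points of two adaptive algorithms.[^1] Their proof establishes the Fréchet differentiability of the state with respect to the control, the continuity of the relaxed optimality functions, and the uniform approximation of the optimality functions by their discretizations. It ends with an argument by contradiction based on eventual monotonicity. Later work includes the theory of consistent approximations [Pol.1, Pir.1, Roy.1] and progressively refining methods for parabolic equations [Chr.1]. The convergence proofs that we know for algorithms of this type pass to the limit in discrete gradients, adjoints or optimality functions.

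In this paper we pass to the limit in function values only. An almost stationary point of a discretized problem almost minimizes a merit function plus a fixed quadratic penalty, and this inequality contains no gradients. One Gronwall estimate carries it to the relaxed limit, where we differentiate once, with respect to a scalar. Telescoping sums show that the iterates become almost stationary. None of the three intermediate results listed above is needed.

We cannot prove the two theorems exactly as printed, because they are false. The proof of Theorem 5.5 in [Bak.1] infers from the density of the discrete control sets that they approximate all admissible controls *uniformly*. This would make the set of admissible controls totally bounded in $L_2$, which happens only when it is a single point. We replace that step by Assumption 4.2 below. This assumption is implied by the uniform approximation statement used in [Bak.1], so no case covered by the original argument is lost. It holds for piecewise constant controls with arbitrary dynamics, and for control-affine dynamics with arbitrary discrete control sets. The slewing model in [Bak.1] is control-affine.

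Several ingredients are borrowed. That convergence of values controls stationary points, given convexity or uniform weak convexity, is the principle behind Attouch's theorem and its extensions [Att.1, Poq.1, Dav.1]. The comparison of a linearized subproblem with a proximal one is familiar from [Dru.1]. The variations of relaxed controls come from [Wil.1, Bak.1], and the merit function for constrained problems from [Pol.2]. The descent estimate and the summation of errors are standard. Our contribution is to make the function value argument work for relaxed limits, together with the treatment of constraints in Theorem 4.7 and the counterexample.

Section 2 states the problems. Section 3 defines the relaxed optimality functions and proves the two facts that we need about trajectories. Section 4 contains the algorithms and the convergence proofs, and Section 5 the counterexample.

[^1]: All references are to the 1992 revision of the memorandum [Bak.1].

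## 2. FORMULATION OF THE PROBLEMS

Let $X$ be a real Hilbert space, let $A$ generate a strongly continuous semigroup $\{T(t)\}_{t\ge0}$ on $X$, and let $z_0\in D(A)$. Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $0<\tau_{\min}\le\tau_{\max}<\infty$. We set

$$G\triangleq\{u\in L_2^m[0,1]\mid u(t)\in U\text{ a.e.}\},\qquad H\triangleq G\times[\tau_{\min},\tau_{\max}],$$

and give $H$ the scalar product and norm of $L_2^m[0,1]\times\mathbb R$. For $\eta=(u,\tau)\in H$, where $\tau$ is the final time, the state $z(\cdot,\eta)\in C([0,1],X)$ solves the time-scaled equation

$$z(t)=T(\tau t)z_0+\tau\int_0^tT(\tau(t-s))F(z(s),u(s))\,ds. \tag{2.1}$$

Let $\mathbf q\triangleq\{1,\dots,q\}$, let $g^j(\eta)\triangleq f^j(z(1,\eta))$ for $j=0,\dots,q$, and let $\psi\triangleq\max_{j\in\mathbf q}g^j$. The two problems are

$$\mathbf{MMP}:\ \inf\{\psi(\eta)\mid\eta\in H\},\qquad \mathbf{CMP}:\ \inf\{g^0(\eta)\mid\eta\in H,\ \psi(\eta)\le0\}.$$

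The following assumption is contained in those of [Bak.1], and is in force throughout.

**Assumption 2.1.**

*(i)* The maps $F:X\times\mathbb R^m\to X$ and $f^j:X\to\mathbb R$ are continuously Fréchet differentiable, and are Lipschitz continuous on bounded sets.

*(ii)* There is a $b<\infty$ such that, for every $\eta\in H$, (2.1) has a solution with $\|z(t,\eta)\|\le b$ for all $t$.

*(iii)* If $\tau_{\min}<\tau_{\max}$, then the semigroup is analytic. □

We use analyticity only through the following fact [Paz.1, Section 2.5]: $T(r)$ is differentiable in operator norm for $r>0$, with derivative $AT(r)$, and $r\|AT(r)\|$ is bounded on $(0,\tau_{\max}]$.

We replace $F(z,u)$ by $F(\pi z,u)$, where $\pi$ is the projection onto the ball of radius $b+1$. This leaves the trajectories unchanged and makes $F$ bounded and Lipschitz continuous on $X\times U$.

To treat both problems at once, we associate with $\mathbf P\in\{\mathbf{MMP},\mathbf{CMP}\}$ an index set $J$ and *offsets* $c^j$. With $\psi_+\triangleq\max\{0,\psi\}$, these are

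$$\begin{aligned}
\mathbf{MMP}:&\quad J=\mathbf q, && c^j=g^j-\psi;\\
\mathbf{CMP}:&\quad J=\{0\}\cup\mathbf q, && c^0=-\psi_+,\quad c^j=g^j-\psi_+\ \ (j\in\mathbf q).
\end{aligned}\tag{2.2}$$

In both cases $\max_{j\in J}c^j=0$. A bar or a subscript $n$ on $\psi$ or $c^j$ will mean that it is formed from the relaxed functions $\bar g^j$ or the discretized functions $g_n^j$ introduced below.

## 3. OPTIMALITY FUNCTIONS FOR RELAXED CONTROLS

A *relaxed control* is a measurable map $\sigma$ from $[0,1]$ to the probability measures on $U$. An *ordinary* control $u\in G$ is identified with $t\mapsto\delta_{u(t)}$. In the set $\bar G$ of relaxed controls, $\sigma_i\to\sigma$ means that

$$\int_0^1\!\!\int_U\phi(t,u)\,\sigma_i(t)(du)\,dt\to\int_0^1\!\!\int_U\phi(t,u)\,\sigma(t)(du)\,dt\qquad\forall\phi\in L_1([0,1],C(U)). \tag{3.1}$$

The test functions include all bounded *Carathéodory* functions, that is, those measurable in $t$ and continuous in $u$. The space $\bar G$ is compact and metrizable, and $G$ is dense in it [War.1, Chapter IV]. Hence every sequence in $H$ has accumulation points in $\bar H\triangleq\bar G\times[\tau_{\min},\tau_{\max}]$. Limits of sequences in $H$ are taken in $\bar H$ unless a norm is displayed.

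For $\hat\eta=(\sigma,\tau)\in\bar H$, Picard iteration gives a unique continuous solution $\bar z$ of

$$\bar z(t)=T(\tau t)z_0+\tau\int_0^t\!\!\int_UT(\tau(t-s))F(\bar z(s),u)\,\sigma(s)(du)\,ds. \tag{3.2}$$

We set $\bar g^j(\hat\eta)\triangleq f^j(\bar z(1))$. Both the continuity and the differentiability that we need come from the following lemma.

**Lemma 3.1.** Suppose that $u_i\in G$, that $u_i\to\sigma$, and that $p:[0,1]\times U\to U$ is Carathéodory. Let $\xi_i=(p_i,\rho_i)\in H$ satisfy $\|p_i-p(\cdot,u_i(\cdot))\|_2\to0$ and $\rho_i\to\rho$. For $x\in C([0,1],X)$, define the residual

$$R(t)\triangleq\Big\|x(t)-T(\rho t)z_0-\rho\int_0^t\!\!\int_UT(\rho(t-s))F(x(s),p(s,u))\,\sigma(s)(du)\,ds\Big\|.$$

Then, with a constant $C$ that depends only on $F$, $T$ and $\tau_{\max}$,

$$\limsup_{i\to\infty}\|z(t,\xi_i)-x(t)\|\le R(t)+C\int_0^1R(s)\,ds,\qquad t\in[0,1]. \tag{3.3}$$

**Proof.** Let $R_i(t)$ be the norm of the residual of $x$ in equation (2.1) for $\xi_i$. Since $F$ is Lipschitz continuous, Gronwall's inequality gives

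$$\|z(t,\xi_i)-x(t)\|\le R_i(t)+C\int_0^1R_i(s)\,ds.$$

The $R_i$ are uniformly bounded. By dominated convergence, it suffices to show that $R_i(t)\to R(t)$ for each $t$.

The map $(r,s,u)\mapsto rT(r(t-s))F(x(s),u)$ is continuous on the compact set $[\tau_{\min},\tau_{\max}]\times[0,t]\times U$, and is uniformly Lipschitz in $u$. Hence replacing $\rho_i$ by $\rho$, and $p_i(s)$ by $p(s,u_i(s))$, changes $R_i(t)$ by an amount that tends to zero. The resulting integrals converge weakly to the integral in $R(t)$, by (3.1) applied to their scalar products with a fixed vector. They all lie in $t$ times the closed convex hull of the range of the above map. That set is compact, so they converge in norm. □

Suppose that $\eta_i\in H$ and $\eta_i\to\hat\eta$. Taking $p(t,u)=u$, $\xi_i=\eta_i$ and $x=\bar z$, we have $R=0$. Therefore

$$z(t,\eta_i)\to\bar z(t),\qquad g^j(\eta_i)\to\bar g^j(\hat\eta). \tag{3.4}$$

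In particular $\|\bar z(t)\|\le b$, so the modification of $F$ does not affect relaxed trajectories either.

Next, let $v:[0,1]\times U\to U$ be Carathéodory, let $\tau'\in[\tau_{\min},\tau_{\max}]$, and put $\delta\tau=\tau'-\tau$. Let $\delta z$ be the unique continuous solution of the linear Volterra equation

$$\begin{aligned}
\delta z(t)={}&\delta\tau\,tAT(\tau t)z_0+\int_0^t\!\!\int_U\Big\{\tau T(\tau(t-s))\big[F_z\,\delta z(s)+F_u\,(v(s,u)-u)\big]\\
&+\delta\tau\big[T(\tau(t-s))+\tau(t-s)AT(\tau(t-s))\big]F\Big\}\,\sigma(s)(du)\,ds.
\end{aligned}\tag{3.5}$$

Here $F$ and its partial derivatives $F_z,F_u$ are evaluated at $(\bar z(s),u)$. In fixed-time problems the terms containing $\delta\tau$ are absent. We write $D^j(v,\tau')\triangleq\langle\nabla f^j(\bar z(1)),\delta z(1)\rangle$ and define the *relaxed optimality function*

$$\bar\theta_{\mathbf P}(\hat\eta)\triangleq\inf_{v,\tau'}\Big\{\tfrac12\int_0^1\!\!\int_U\|v(t,u)-u\|^2\sigma(t)(du)\,dt+\tfrac12|\tau'-\tau|^2+\max_{j\in J}\big[\bar c^j(\hat\eta)+D^j(v,\tau')\big]\Big\}. \tag{3.6}$$

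The infimum is over *continuous* $v$. These are the functions (4.14b) and (4.15) of [Bak.1], with the search direction written as $v(t,u)-u$. The choice $v(t,u)=u$, $\tau'=\tau$ shows that $\bar\theta_{\mathbf P}\le0$. We call $\hat\eta$ *stationary* if $\bar\theta_{\mathbf P}(\hat\eta)=0$.

**Lemma 3.2.** Suppose that $\eta_i=(u_i,\tau_i)\in H$, that $\eta_i\to\hat\eta=(\sigma,\tau)$, and that $v:[0,1]\times U\to U$ is Carathéodory. Let $\zeta_i=(v_i,\tau')\in H$ satisfy $\|v_i-v(\cdot,u_i(\cdot))\|_2\to0$. Then, as $\lambda\downarrow0$,

$$\limsup_{i\to\infty}\big|g^j(\eta_i+\lambda(\zeta_i-\eta_i))-\bar g^j(\hat\eta)-\lambda D^j(v,\tau')\big|=o(\lambda). \tag{3.7}$$

**Proof.** For $\lambda\in(0,1]$, apply Lemma 3.1 to $\xi_i=\eta_i+\lambda(\zeta_i-\eta_i)$, with

$$p(t,u)=u+\lambda(v(t,u)-u),\qquad\rho=\tau+\lambda\,\delta\tau,\qquad x=\bar z+\lambda\,\delta z.$$

Call the residual $R_\lambda$. The expressions $T(\rho t)z_0$ and $\rho T(\rho(t-s))F(x(s),p(s,u))$ are Lipschitz in $\lambda\in[0,1]$, uniformly in $s<t$ and $u$. At $\lambda=0$, their values are the terms of (3.2) and their derivatives are the terms of (3.5).

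Subtract (3.2) and $\lambda$ times (3.5) inside the norm that defines $R_\lambda(t)$. We find that $R_\lambda(t)/\lambda$ is uniformly bounded and, by dominated convergence, tends to zero for each $t$. Hence the right side of (3.3) at $t=1$ is $o(\lambda)$. Since $f^j$ is Lipschitz on bounded sets and differentiable at $\bar z(1)$, (3.7) follows. □

## 4. APPROXIMATION THEORY

At precision level $n$, the set $G$ is replaced by $G_n\subset G$, and $g^j$ by a function $g_n^j$ defined on $H_n\triangleq G_n\times[\tau_{\min},\tau_{\max}]$. The next assumption is contained in Assumptions 5.1 and 5.10 of [Bak.1], and is in force throughout this section.

**Assumption 4.1.**

*(i)* The sets $G_n$ are finite dimensional, compact and convex, $G_n\subset G_{n+1}$, and their union is dense in $G$ in the $L_2$ norm.

*(ii)* Each $g_n^j$ is differentiable on $H_n$, and its gradient has a Lipschitz constant $L\ge1$ independent of $n$.

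*(iii)* There is a $K<\infty$ such that $|g_n^j-g^j|\le K2^{-n}$ on $H_n$, for all $n$ and $j$. □

The following assumption is the one that is missing from [Bak.1]. We will say when it is used.

**Assumption 4.2.** At least one of the following holds.

*(a)* For every $z$, the map $u\mapsto F(z,u)$ is affine on $U$.

*(b)* For every continuous $v:[0,1]\times U\to U$,

$$\sup_{u\in G_n}\operatorname{dist}_{L_2}\big(v(\cdot,u(\cdot)),G_n\big)\to0\quad\text{as }n\to\infty.\qquad\square$$

Condition *(b)* holds when $G_n$ consists of all $U$-valued step functions on a partition whose mesh tends to zero. To see this, freeze the first argument of $v$ on each subinterval and use uniform continuity.

For $\eta,\xi\in H_n$, we define the merit function, its linearization, and the discrete optimality function by

$$\Phi_n(\xi\mid\eta)\triangleq\max_{j\in J}\{c_n^j(\eta)+g_n^j(\xi)-g_n^j(\eta)\}, \tag{4.1a}$$

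$$\hat\Phi_n(\xi\mid\eta)\triangleq\max_{j\in J}\{c_n^j(\eta)+\langle\nabla g_n^j(\eta),\xi-\eta\rangle\}, \tag{4.1b}$$

$$\theta_n(\eta)\triangleq\min_{\xi\in H_n}\{\hat\Phi_n(\xi\mid\eta)+\tfrac12\|\xi-\eta\|^2\}\le0. \tag{4.1c}$$

We denote the unique minimizer in (4.1c) by $\eta+h_n(\eta)$, and write $\theta_{\mathbf P,n}$ when the problem must be named. Explicitly, $\Phi_n(\xi\mid\eta)=\psi_n(\xi)-\psi_n(\eta)$ for **MMP**, while for **CMP**

$$\Phi_n(\xi\mid\eta)=\max\{g_n^0(\xi)-g_n^0(\eta),\ \psi_n(\xi)\}-\psi_n(\eta)_+.$$

**Lemma 4.3.** For all $\eta,\xi\in H_n$ and $\lambda\in[0,1/L]$,

$$\theta_n(\eta)\le\Phi_n(\xi\mid\eta)+L\|\xi-\eta\|^2, \tag{4.2a}$$

$$\Phi_n(\eta+\lambda h_n(\eta)\mid\eta)\le\lambda\theta_n(\eta). \tag{4.2b}$$

**Proof.** By Assumption 4.1*(ii)*, $|\Phi_n(\xi\mid\eta)-\hat\Phi_n(\xi\mid\eta)|\le\frac L2\|\xi-\eta\|^2$, which gives (4.2a). Since $c_n^j\le0$, it also gives, with $h=h_n(\eta)$,

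$$\Phi_n(\eta+\lambda h\mid\eta)\le\lambda\hat\Phi_n(\eta+h\mid\eta)+\tfrac L2\lambda^2\|h\|^2\le\lambda\theta_n(\eta).\qquad\square$$

**Theorem 4.4.** Suppose that $\eta_i=(u_i,\tau_i)\in H_{n(i)}$, that $n(i)\to\infty$, that $\eta_i\to\hat\eta=(\sigma,\tau)$, and that $\theta_{\mathbf P,n(i)}(\eta_i)\to0$. If Assumption 4.2 holds, or if $\sigma$ is an ordinary control, then $\bar\theta_{\mathbf P}(\hat\eta)=0$.

**Proof.** Fix $\tau'$ and a continuous $v$. It suffices to show that $\max_{j\in J}[\bar c^j(\hat\eta)+D^j(v,\tau')]\ge0$.

We first choose $v_i\in G_{n(i)}$ with $\|v_i-v(\cdot,u_i(\cdot))\|_2\to0$. Under Assumption 4.2*(b)* this is immediate. If $F$ is affine in $u$, or if $\sigma$ is ordinary, then replacing $v(t,u)$ by its mean $\int_Uv(t,u')\,\sigma(t)(du')$ does not change equation (3.5). The mean is an element of $G$, so after this replacement the $v_i$ exist by Assumption 4.1*(i)*.

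Let $\zeta_i=(v_i,\tau')$ and $\lambda\in(0,1]$. Apply (4.2a) at $\eta_i$, with $\xi=\eta_i+\lambda(\zeta_i-\eta_i)\in H_{n(i)}$. The quadratic term is at most $L\lambda^2(\operatorname{diam}H)^2$. Letting $i\to\infty$ and using Assumption 4.1*(iii)*, (3.4) and (3.7), we obtain

$$0\le\max_{j\in J}[\bar c^j(\hat\eta)+\lambda D^j(v,\tau')]+o(\lambda)\le\lambda\max_{j\in J}[\bar c^j(\hat\eta)+D^j(v,\tau')]+o(\lambda),$$

where the second inequality holds because $\bar c^j\le0$. Divide by $\lambda$ and let $\lambda\downarrow0$. □

We now state the two algorithms in a common form.

**Algorithm 4.5 (Solves P).**

*Parameters.* $\gamma>0$; $\alpha,\beta\in(0,1)$.

*Data.* $n_0$; $\eta_0\in H_{n_0}$.

*Step 0.* Set $i=0$ and $n=n_0$.

*Step 1.* Compute $\theta_n(\eta_i)$ and $h=h_n(\eta_i)$.

*Step 2.* Choose $\lambda$ by one of two rules.

- *Exact rule:* $\lambda$ minimizes $\Phi_n(\eta_i+\lambda h\mid\eta_i)$ over $[0,1]$.
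- *Armijo rule:* $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ such that $\Phi_n(\eta_i+\lambda h\mid\eta_i)\le\alpha\lambda\theta_n(\eta_i)$.

*Step 3.* If $\Phi_n(\eta_i+\lambda h\mid\eta_i)>-2^{-\gamma n}$, increase $n$ by one and return to Step 1.

*Step 4.* Set $n(i)=n$ and $\eta_{i+1}=\eta_i+\lambda h$. Increase $i$ by one and return to Step 1. □

Algorithm 5.11 of [Bak.1] is the case of **MMP** with the exact rule. Algorithm 5.14 is the case of **CMP** with the Armijo rule, where the evident misprint $\psi$ in its formulas (5.16a,b) is read as $\psi_{n(i)}$.

Suppose that an infinite sequence $\{\eta_i\}$ is constructed. We record three facts about it.

First, let $d_i\triangleq-\Phi_{n(i)}(\eta_{i+1}\mid\eta_i)$ and $\kappa\triangleq\alpha\beta/L$. By (4.2b), the Armijo step is at least $\beta/L$, and the exact step does at least as well as $\lambda=1/L$. Together with Step 3, this gives

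$$d_i\ge\kappa\,|\theta_{n(i)}(\eta_i)|,\qquad d_i\ge2^{-\gamma n(i)}. \tag{4.3}$$

Second, let $\varepsilon_i\triangleq2K2^{-n(i)}$ if $n(i+1)>n(i)$, and $\varepsilon_i\triangleq0$ otherwise. Since each level is left at most once,

$$|g^j_{n(i+1)}(\eta_{i+1})-g^j_{n(i)}(\eta_{i+1})|\le\varepsilon_i,\qquad\sum_i\varepsilon_i<\infty. \tag{4.4}$$

Third, the $g^j$ and the set $H$ are bounded. By Assumption 4.1*(ii)* and *(iii)*, there is therefore an $M\in(0,\infty)$ such that, for all $n$, $j$ and $\eta,\xi\in H_n$,

$$|g_n^j(\eta)|\le M,\qquad\langle\nabla g_n^j(\eta),\xi-\eta\rangle+\tfrac12\|\xi-\eta\|^2\le M. \tag{4.5}$$

**Theorem 4.6.** Suppose that Assumptions 2.1, 4.1 and 4.2 hold, and that Algorithm 4.5, applied to **MMP**, constructs an infinite sequence $\{\eta_i\}$. Then $\{\eta_i\}$ has accumulation points in $\bar H$, and each of them satisfies $\bar\theta_{\mathbf{MMP}}(\hat\eta)=0$.

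**Proof.** Accumulation points exist because $\bar H$ is compact. By (4.4),

$$\psi_{n(i+1)}(\eta_{i+1})\le\psi_{n(i)}(\eta_i)-d_i+\varepsilon_i.$$

Summing and using (4.5), we get $\sum_id_i<\infty$. By (4.3), $n(i)\to\infty$ and $\theta_{n(i)}(\eta_i)\to0$. Now apply Theorem 4.4. □

**Theorem 4.7.** Suppose that Assumptions 2.1, 4.1 and 4.2 hold, and that

$$\bar\theta_{\mathbf{MMP}}(\eta)<0\quad\text{for every }\eta\in\bar H\text{ with }\bar\psi(\eta)\ge0. \tag{4.6}$$

Suppose that Algorithm 4.5, applied to **CMP**, constructs an infinite sequence $\{\eta_i\}$. Then $\{\eta_i\}$ has accumulation points in $\bar H$, and each of them satisfies $\bar\psi(\hat\eta)\le0$ and $\bar\theta_{\mathbf{CMP}}(\hat\eta)=0$.

**Proof.** Let $a_i\triangleq\psi_{n(i)}(\eta_i)_+$ and $\varphi_i\triangleq g^0_{n(i)}(\eta_i)$. The definition of $d_i$ and (4.4) give

$$a_{i+1}\le(a_i-d_i+\varepsilon_i)_+\le a_i-\min\{a_i,d_i\}+\varepsilon_i, \tag{4.7a}$$

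$$\varphi_{i+1}\le\varphi_i+a_i-d_i+\varepsilon_i. \tag{4.7b}$$

*(a)* We show that $a_i/d_i$ is bounded. If not, there is a subsequence on which $a_i>0$, $d_i/a_i\to0$ and $\eta_i\to\hat\eta$. On this subsequence $d_i\to0$, because $a_i\le M$. Hence $n(i)\to\infty$ by (4.3), and $\bar\psi(\hat\eta)\ge0$ by (3.4).

For $i$ in the subsequence, let $\theta_i'$ and $h_i'$ be the optimality function and search direction of **MMP** at $\eta_i$ and level $n(i)$. Let $\mu_i=a_i/(2M)\le\frac12$. We test the minimum (4.1c) for **CMP** with $\xi=\eta_i+\mu_ih_i'$, adding the quadratic term to each term of the maximum.

Since $a_i>0$, the offsets with $j\in\mathbf q$ are the same for both problems, so these terms are at most $\mu_i\theta_i'$. By (4.5), the term with $j=0$ is at most $-a_i+\mu_iM=-\mu_iM$. Thus

$$-d_i/\kappa\le\theta_{\mathbf{CMP},n(i)}(\eta_i)\le\mu_i\max\{\theta_i',-M\}.$$

Since $d_i/\mu_i\to0$, it follows that $\theta_i'\to0$. Theorem 4.4 now gives $\bar\theta_{\mathbf{MMP}}(\hat\eta)=0$, contrary to (4.6).

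*(b)* Summing (4.7a) gives $\sum_i\min\{a_i,d_i\}<\infty$, and hence $\sum_ia_i<\infty$ by *(a)*. Summing (4.7b) then gives $\sum_id_i<\infty$. Thus $a_i\to0$ and, by (4.3), $n(i)\to\infty$ and $\theta_{n(i)}(\eta_i)\to0$. Accumulation points exist by compactness. They are feasible by (3.4) and stationary by Theorem 4.4. □

Theorem 5.15 of [Bak.1] also assumes the analog of (4.6) at every level $n$, and its proof uses $\gamma<1$. Neither was needed here. The next result shows what remains true without Assumption 4.2.

**Corollary 4.8.** Suppose that $\gamma\in(0,1)$ and that Assumption 4.2 is omitted from Theorems 4.6 and 4.7. Then their conclusions still hold at every accumulation point whose control is ordinary.

**Proof.** For **MMP** the proof is unchanged. For **CMP**, if $n(i)$ were bounded, then $a_i/d_i$ would be bounded by (4.3). Part *(b)* above would then give $d_i\to0$, contrary to (4.3). So $n(i)\to\infty$.

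Since $\gamma<1$, it follows that eventually $\varepsilon_i\le d_i/2$, and hence $a_{i+1}\le(a_i-d_i/2)_+$. If $a_i>0$ for all large $i$, this inequality gives $\sum_id_i<\infty$. Otherwise $a_i=0$ for all large $i$, and (4.7b) gives the same conclusion. Theorem 4.4 now yields stationarity at an ordinary accumulation point $\hat\eta$. If $\bar\psi(\hat\eta)>0$, then $d_i/a_i\to0$ on a subsequence converging to $\hat\eta$, and part *(a)* gives a contradiction. □

## 5. A COUNTEREXAMPLE

We now show that Assumption 4.2 cannot simply be deleted, even when all functions and gradients are computed exactly. The idea is to choose the sets $G_n$ so that the algorithm follows a prescribed sequence of increasingly oscillatory controls.

**Theorem 5.1.** Let $\gamma\in(0,1)$. For each of Theorems 5.12 and 5.15 of [Bak.1], there are data satisfying all of its hypotheses for which the algorithm constructs an infinite sequence with $\bar\theta_{\mathbf P}(\hat\eta)\le-\frac12$ at every accumulation point.

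**Proof.** *(a) The data.* Let $X=\mathbb R$, $A=0$, $z_0=0$, $\tau_{\min}=\tau_{\max}=1$, and $U=\{u\in\mathbb R^2\mid\|u\|\le2\}$. Let $F$ be a smooth function of $u$ alone, equal to $-\frac12\|u\|^2$ for $\|u\|\le3$ and to zero for $\|u\|\ge4$. It satisfies the smoothness, boundedness and growth conditions of [Bak.1].

For **MMP**, take $q=1$ and $f^1(z)=z$, so that $g^1(u)=-\frac12\|u\|_2^2$ on $G$. Let $g_n^1$ be the restriction of $g^1$ to $G_n$, with gradient $-u$. Then $L=1$, and all approximation errors vanish.

To construct $G_n$, let

$$w_n(t)\triangleq(1-1/n)(\cos\omega_nt,\ \sin\omega_nt),\qquad\omega_n\triangleq\tfrac12\log n,\qquad n\ge1.$$

By the Riemann-Lebesgue lemma, $w_n\to0$ weakly in $L_2$. Moreover,

$$\Delta_n\triangleq\tfrac12\big(\|w_n\|_2^2-\|w_{n-1}\|_2^2\big)=\frac{1+o(1)}{n^2},$$

$$\|w_n-w_{n-1}\|_2\le\frac1{n(n-1)}+\omega_n-\omega_{n-1}=\frac{1+o(1)}{2n}.$$

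Hence, for all large $n$,

$$\Delta_n\ge2\|w_n-w_{n-1}\|_2^2,\qquad\Delta_n\ge2^{-\gamma n}. \tag{5.1}$$

Let $\{y_k\}$ be dense in $G$. For $n\ge2$, let $G_n$ be the convex hull of $w_1,\dots,w_n$ and of those $y_k$, $k\le n$, that satisfy

$$|\langle w_l,y_k\rangle|\le\tfrac14\qquad\text{for all }l\ge n-1.$$

Put $G_0=G_1=G_2$. These sets are finite dimensional, compact, convex and nested. Each $y_k$ eventually belongs to them, because $w_l\to0$ weakly, so their union is dense. Thus Assumptions 5.1 and 5.10 of [Bak.1] hold.

*(b) The iterates.* By (4.1c), $u+h_n(u)$ is the projection of $2u$ onto $G_n$. We claim that, for large $n$, this projection is $w_n$ both for $u=w_{n-1}$ and for $u=w_n$. Put $e=w_n-u$. We must check that $\langle2u-w_n,x-w_n\rangle\le0$ for every generator $x$ of $G_n$.

For $x=w_l$ with $l<n$, (5.1) gives

$$\begin{aligned}
\langle w_n-2e,\,x-w_n\rangle&=\tfrac12\big(\|x\|_2^2-\|w_n\|_2^2\big)-\tfrac12\|x-w_n\|_2^2-2\langle e,x-w_n\rangle\\
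&\le-\Delta_n+2\|e\|_2^2\le0.
\end{aligned}$$

For $x=y_k$, we have $\langle2u-w_n,x\rangle\le\frac34$, whereas $\langle2u-w_n,w_n\rangle\to1$. This proves the claim.

Start the algorithm at $w_{n_0}$, with $n_0$ large. At the point $w_{n-1}$ and level $n-1$, the search direction is zero, so the level is raised to $n$. The direction is then $h=w_n-w_{n-1}$. Since $\theta_n\le0$, we have $\langle w_{n-1},h\rangle\ge\frac12\|h\|_2^2>0$. The cost therefore decreases strictly along the segment, and the exact rule gives $\lambda=1$. The decrease is $\Delta_n\ge2^{-\gamma n}$, so the step is accepted. The computed controls are thus $w_{n_0},w_{n_0+1},\dots$.

*(c) The accumulation points.* Let $\sigma$ be one of them. Applying (3.1) to $\phi(t,u)=\big|\|u\|-1\big|$ shows that $\sigma(t)$ is carried by the unit circle for almost all $t$. Let $v(t,u)$ be the projection of $2u$ onto $U$. On the unit circle $v(t,u)-u=u$, so (3.5) gives $\delta z(1)=-1$. Hence $\bar\theta_{\mathbf{MMP}}(\sigma,1)\le\frac12-1=-\frac12$.

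*(d) The constrained problem.* Take $f^0(z)=z$ and $f^1\equiv-5$, again with exact discretizations. Both constraint qualifications hold vacuously. When $\|u\|_2\le1$, the term with $j=0$ in (4.1a) and (4.1b) is at least $-3$, so $\Phi_n$, $\theta_n$ and $h_n$ are the same as before. The Armijo rule accepts $\lambda=1$, because

$$\Phi_n(u+h\mid u)=-\langle u,h\rangle-\tfrac12\|h\|_2^2\le\theta_n(u)\le\alpha\theta_n(u).$$

The iterates are therefore the same, and the same $v$ gives $\bar\theta_{\mathbf{CMP}}(\sigma,1)\le-\frac12$. □

## 6. CONCLUSION

The convergence of the two algorithms of [Bak.1] follows from one comparison estimate for trajectories, the gradient-free inequality (4.2a), and the summability of the discretization errors. Density of the discrete control sets suffices for control-affine dynamics and, when $\gamma<1$, for ordinary accumulation points. It does not suffice in general. Asymptotic closure under superposition, which piecewise constant controls have, restores both theorems. We have not determined whether they hold for other standard families, such as continuous piecewise linear controls, when the dynamics are nonlinear in the control.
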